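# The Curse of Dimensionality for Two-Model Targeting in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-model rule, or T-learner, scores each arm of an experiment from that arm's outcomes and treats where the treated score is higher. We study the smallest regret that such rules can guarantee over all choices of base learners, with bounded outcomes and a known propensity score satisfying overlap. Suppose that the covariates are uniform on $[0,1]^d$, both response functions are $\alpha$-Hölder with $0\le\alpha\le1$, and the optimal rule is a threshold on one unknown covariate. For fixed $d\ge2$, the minimax regret of two-model rules has exact order $n^{-(1+\alpha)/(1+2\alpha+d)}$. For $d\ge\log n$, it is at least of order $(\log n)^{-2-\alpha}$. In the same model, the first step of the denoised IPW-Lasso on threshold features has regret $O(\sqrt{\log(dn)/n})$. We also treat any countable class of rules that contains the constants and is closed under complements. For small enough regret $\varepsilon$, the distribution-free sample size that two-model rules require lies between $2^{d^*}$ and $(C/\varepsilon)^{d^*+2}$, where $d^*$ is the dual VC dimension of the class.

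**Keywords**: Causal Inference; Minimax Regret; T-Learner; Uplift Modeling

## 1 Introduction

A standard way to decide whom to treat after an experiment is to fit one outcome model to the treated units, fit another to the controls, and treat where the first prediction is larger. This is the T-learner, known in uplift modeling as the two-model approach. An alternative is to fit a single model to an inverse probability weighted (IPW) outcome. Guan, Fujita, Sueishi and Yasui (2025) developed a method of the second kind, the denoised IPW-Lasso (DIPW-Lasso). In two large experiments it targeted better than a T-learner built from random forests. They also noted the lack of agreed guidance on which method to use with experimental data.

Such a comparison leaves open whether the fault lies with the base learner or with fitting the arms separately. We show that separate fitting itself has a large worst-case cost. We allow arbitrary base learners. They may be designed for targeting rather than prediction, and they may share covariates, assignments and random numbers. The only restriction is that neither sees the outcomes of the other arm.

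Our main setting has a very simple optimal rule: treat those for whom one of $d$ uniform covariates lies on one side of a threshold. The response functions are $\alpha$-Hölder with $0\le\alpha\le1$, where $\alpha=0$ imposes no smoothness. Thus the sign of the conditional average treatment effect (CATE) is simple, while its size may depend on all covariates. With bounded outcomes and a known propensity score, the worst-case regrets are as follows, up to constants.

| Number of covariates | DIPW-Lasso, first step | Best two-model rule |
|---|---|---|
| fixed $d\ge2$ | at most $\sqrt{\log n/n}$ | exactly $n^{-(1+\alpha)/(1+2\alpha+d)}$ |
| $\log n\le d\le e^{\sqrt n}$ | at most $\sqrt{\log(dn)/n}$ | between $(\log n)^{-2-\alpha}$ and $(\log n)^{-1/2}$ |

The phenomenon extends beyond thresholds. Direct methods compete with a class of rules using a sample size linear in its VC dimension. For two-model rules, we show that the sample size needed for small regret, in the worst case over covariate distributions, is exponential in the *dual* VC dimension. This holds for every countable class that contains the constants and is closed under complements. For thresholds on $d$ covariates, the VC dimension is of order $\log d$ and the dual VC dimension is $d$.

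The cause is that comparisons of scores are transitive. A rule that is accurate for thresholds must let each half-space containing a point $x$ determine the decision at $x$. Transitivity passes this property to intersections of half-spaces. A small box around $x$ then determines the decision, and a small box contains little data.

### 1.1 Related Literature

Radcliffe and Surry (2011) argued that two separately fitted models can miss a small treatment effect. Künzel et al. (2019), Curth and van der Schaar (2021) and Kennedy (2023) compared the T-learner with other CATE estimators, mainly through upper bounds and examples. Gao and Han (2020) and Kennedy et al. (2024) derived minimax rates over all CATE estimators.

In treatment choice, Qian and Murphy (2011) showed that a misspecified regression can produce a poor rule, which motivated the direct method of Zhao et al. (2012). Kitagawa and Tetenov (2018) and Athey and Wager (2021) established root-$n$ regret for direct methods over VC classes. We know of no published regret bound that separates direct methods from all two-model rules.

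Several of our tools come from other fields. The closure of decisive sets under intersection is the central step in Arrow's theorem (Arrow 1951; Kirman and Sondermann 1972), of which Mossel (2012) proved a quantitative version for voting. We need a form of this step whose loss is polynomial in the number of intersections. Rounding with a shared random offset comes from replicable learning, and the middle phase of our lower bound resembles the coin-bias lower bounds of that literature (Impagliazzo et al. 2022; Hopkins, Impagliazzo and Ye 2025).

Our box-counting condition follows Scott and Nowak (2006). Partitions controlled by the dual set system go back to Chazelle and Welzl (1989). Theorem 3.3(c) uses the pigeonhole argument over model sizes of Alon et al. (2000) and Błasiok et al. (2024).

### 1.2 Plan of Paper

Section 2 defines the problem and the rules. Section 3 states the regret bounds, and Section 4 concludes. The Appendix contains the proofs.

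## 2 Methodology

### 2.1 Setup and Notation

We observe i.i.d. triples $(X_i,T_i,Y_i)$, $i=1,\dots,n$, where $T_i\in\{0,1\}$ and $Y_i=Y_i(T_i)$. Let $\mu_t(x)=E[Y_i(t)\mid X_i=x]$ and $\tau=\mu_1-\mu_0$. The following assumption holds throughout.

**Assumption 2.1.** The potential outcomes lie in $[0,1]$ and are independent of $T_i$ given $X_i$. The propensity score $p(x)=P(T_i=1\mid X_i=x)$ is known, and $\xi\le p(x)\le1-\xi$ for some $\xi\in(0,1/2]$.

Put
$$W_i=\frac{T_i}{p(X_i)}-\frac{1-T_i}{1-p(X_i)}.$$
Given $X_i$, the variables $W_i$, $Y_iW_i$ and $|W_i|$ have means $0$, $\tau(X_i)$ and $2$, and $E[W_i^2\mid X_i]\le2/\xi$.

A rule is a $\{0,1\}$-valued function $\pi$ of the covariates. Its value is $V(\pi)=E[\tau(X)\pi(X)]$, where $X$ is a new draw. The regret of an estimated rule $\hat\pi$ relative to a class $\Pi$ is $\sup_{\pi\in\Pi}V(\pi)-E[V(\hat\pi)]$.

We call $\pi$ *optimal* if $\tau\ge0$ where $\pi=1$ and $\tau\le0$ where $\pi=0$. We say that $\hat\pi$ *errs at* $x$ if $\hat\pi(x)\ne1\{\tau(x)>0\}$. When $\Pi$ contains an optimal rule, the regret equals
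$$E\big[\,|\tau(X)|\,1\{\hat\pi\text{ errs at }X\}\big].\tag{1}$$

Let $\Pi_d$ consist of the threshold rules $1\{x_j\ge c\}$ and $1\{x_j<c\}$, for $j\le d$ and $c\in\mathbb R$. For $\alpha\in[0,1]$, let $\mathcal P(d,\alpha)$ be the set of experiments satisfying the next assumption.

**Assumption 2.2.** The covariate vector is uniform on $[0,1]^d$, the class $\Pi_d$ contains an optimal rule, and $|\mu_t(x)-\mu_t(x')|\le\|x-x'\|_\infty^\alpha$ for $t=0,1$ and all $x\ne x'$.

### 2.2 Two-Model Rules

A *two-model rule* has the form
$$\hat\pi(x)=1\{S_1(x)>S_0(x)\}.$$
The score $S_t(x)$ is any real-valued measurable function of $x$, the design $(X_i,T_i)_{i\le n}$, a shared random seed independent of the data, and the outcomes $(Y_i:T_i=t)$.

This includes the T-learner with any base learners, each tuned on its own arm. It includes the sign of any CATE estimator that is linear in the outcomes. It also includes the DR-learner and the X-learner when their outcome regressions are fitted by arm and their final stages are linear smoothers with weights that do not depend on outcomes.

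**Remark 2.1.** Our lower bounds use binary outcomes, for which two-model rules have a simple characterization (cf. Ducamp and Falmagne 1969). Fix $x$, the design and the seed. Say that a treated outcome vector $a$ *beats* a control outcome vector $b$ if the method then treats $x$. A *reversal* occurs if $a$ beats $b$ but not $b'$, while $a'$ beats $b'$ but not $b$.

Two-model rules have no reversals. Conversely, without reversals the sets $\{b:a\text{ beats }b\}$ are nested. Let $S_1(a)$ be the size of this set. Let $S_0(b)$ be the largest $S_1(a)$ among those $a$ that do not beat $b$, or $-1$ if there is none. Then $a$ beats $b$ exactly when $S_1(a)>S_0(b)$. Our lower bounds therefore apply to every method without reversals.

### 2.3 DIPW-Lasso Rule

Let $\Pi=\{\pi_1,\dots,\pi_N\}$, and use $h_j=2\pi_j-1$ as regressors. Split the sample into $K$ equal folds and form the denoised outcomes
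$$\hat Y_i^*=(Y_i-\hat B(X_i))W_i,$$
where $\hat B$ takes values in $[0,1]$ and is fitted outside the fold containing $i$. Guan et al. (2025) also estimate two projection coefficients in sample. Here any such coefficients are part of the out-of-fold fit.

In the Lasso regression of $\hat Y_i^*$ on these regressors, the first variable to enter has an index $\hat j$ maximizing $|\hat c_j|$, where $\hat c_j=n^{-1}\sum_ih_j(X_i)\hat Y_i^*$. The *first-step rule* follows the sign of that fit. It equals $\pi_{\hat j}$ if $\hat c_{\hat j}\ge0$ and $1-\pi_{\hat j}$ otherwise. It is an empirical welfare maximizer, so the following bound is of a standard kind.

**Proposition 2.1.** *Let $\sigma^2=n^{-1}\sum_iE[(\hat Y_i^*)^2]$, which is at most $2/\xi$. The first-step rule has regret at most $\sigma\sqrt{8K\log(2N)/n}$ relative to $\Pi$.*

On $\mathcal P(d,\alpha)$, restricting thresholds to multiples of $1/n$ costs at most $1/n$ and leaves $N\le2d(n+1)$ rules. For fixed $K$ and $\xi$, the regret is thus $O(\sqrt{\log(dn)/n})$.

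### 2.4 Multiscale Two-Model Rule

We now describe the two-model rule that attains the optimal rate. Choose $L$ with $2^L\le n^{1/(1+2\alpha+d)}<2^{L+1}$. For $0\le l\le L$, let $C_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$.

*Step 1:* In each arm and at each level, compute
$$\bar Y_{t,l}(x)=\frac{2^{ld}}n\sum_{i:\,T_i=t,\ X_i\in C_l(x)}\frac{Y_i}{P(T_i=t\mid X_i)}.$$

*Step 2:* Draw one shared $U$, uniform on $[0,1]$, and round:
$$Z_{t,l}(x)=\left\lfloor\frac{\bar Y_{t,l}(x)}{\delta_l}+U\right\rfloor,\qquad\delta_l=\frac{2^{l(d+1)/2}}{\sqrt n}.$$

*Step 3:* Find the largest $l$ with $Z_{1,l}(x)\ne Z_{0,l}(x)$, and treat if $Z_{1,l}(x)$ is the larger. If there is no such $l$, do not treat.

The $Z_{t,l}$ are bounded nonnegative integers. The rule therefore has scores $S_t=\sum_lZ_{t,l}\Lambda^l$ for any sufficiently large integer $\Lambda$. Rounding usually makes a noisy fine level tie, and the decision then passes to a coarser level.

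## 3 Theoretical Results

### 3.1 Key Inequality for Two-Model Rules

Fix a point $x$, the design and the seed. For a function $f$ with values in $[0,1]$, let $P_f^t$ be the law of independent Bernoulli$(f(X_i))$ outcomes for the units in arm $t$.

A *closed staircase at $x$* is a sequence of pairs of such functions $(f_s,g_s)$, $s=1,\dots,M$, with $M$ even, such that
$$g_s(x)>f_s(x),\qquad \mathrm{TV}\big(P^t_{g_s},P^t_{f_{s+1}}\big)\le\tfrac12\quad(t=0,1),\tag{2}$$
where $f_{M+1}=f_1$ and TV denotes total variation distance. Step $s$ defines an experiment with binary outcomes:
$$(\mu_0,\mu_1)=(f_s,g_s)\ \text{ for odd }s,\qquad(\mu_0,\mu_1)=(g_s,f_s)\ \text{ for even }s.$$

**Proposition 3.1.** *Let $e_s$ be the probability that a given two-model rule errs at $x$ in experiment $s$, conditional on the design and the seed. For every closed staircase at $x$,*
$$\sum_{s=1}^Me_s\ge\frac14.$$

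An error at one point does not imply regret. We will construct random staircases in which no single experiment reveals much about the location of $x$, although the whole staircase locates it within a small box.

### 3.2 Minimax Regret for Threshold Rules

Let $\mathcal R_n(d,\alpha)$ be the infimum, over two-model rules, of the worst-case regret on $\mathcal P(d,\alpha)$. Put $c_0=10^{-7}$. We have not optimized constants.

**Theorem 3.2.** *Let $\alpha\in[0,1]$.*

*(a) For every $n\ge1$ and every integer $1\le k\le d$,*
$$\mathcal R_n(d,\alpha)\ge c_0\,k^{-2-\alpha}\,n^{-\frac{1+\alpha}{1+2\alpha+k}}.$$
*This holds even if outcomes are binary and $\tau$ is known either to have constant sign or to be a monotone function of one covariate.*

*(b) For $d\ge2$, the multiscale rule gives*
$$\mathcal R_n(d,\alpha)\le\frac{40}{\xi}\,n^{-\frac{1+\alpha}{1+2\alpha+d}}.$$

Taking $k=d$ gives the exact order for every fixed $d\ge2$. Without smoothness it is $n^{-1/(d+1)}$, so two covariates already rule out the root-$n$ rate.

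**Remark 3.1.** We prove (b) in greater generality. Keep the Hölder condition, and let $X$ have any density on $[0,1]^d$ bounded by $\bar q$. Suppose that, for some $\kappa\ge1$ and every $l$, the function $\tau$ takes both positive and negative values on at most $\kappa2^{l(d-1)}$ dyadic cubes of side $2^{-l}$. Then (1) is at most $\kappa\bar q$ times the bound in (b).

This covers every linear decision boundary, with $\kappa$ depending only on $d$. Knowing that the boundary involves just one covariate does not improve the rate of two-model rules.

**Remark 3.2.** The lower bound uses the fact that only the sign of $\tau$ is restricted. If $\tau$ is exactly linear and $d$ is fixed, least squares regression of $Y_iW_i$ on the covariates is root-$n$ consistent, and its sign is a two-model rule.

### 3.3 General Classes of Rules

The *dual VC dimension* $d^*$ of $\Pi$ is the largest $k$ for which there are $\pi_1,\dots,\pi_k\in\Pi$ such that $(\pi_1(x),\dots,\pi_k(x))$ takes all $2^k$ values. The next theorem does not use Assumption 2.2.

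**Theorem 3.3.** *Let $\Pi$ be a countable class of rules on any covariate space.*

*(a) Suppose that $\Pi$ contains the constant rules and is closed under $\pi\mapsto1-\pi$. Let $1\le k\le d^*$ and $n\le2^k$. There is a covariate distribution under which every two-model rule has worst-case regret at least $c_0/k^2$. This holds even if outcomes are binary and $\Pi$ contains an optimal rule.*

*(b) If $d^*<\infty$, some two-model rule has regret at most $13\,\xi^{-1/2}n^{-1/(d^*+2)}$ in every experiment.*

*(c) If $|\Pi|=N$ and $L=\lfloor\frac12\log_2(n/\log(2N))\rfloor\ge1$, some two-model rule has regret at most $3/(\xi\sqrt L)$ in every experiment.*

Parts (b) and (c) do not require $\Pi$ to contain an optimal rule. For a class as in (a) with $1\le d^*<\infty$, and for $\varepsilon<c_0/(d^*)^2$, the smallest sample size $n(\varepsilon)$ at which a two-model rule guarantees regret $\varepsilon$ satisfies
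$$2^{d^*}<n(\varepsilon)\le\left\lceil\left(\frac{13}{\varepsilon\sqrt\xi}\right)^{d^*+2}\right\rceil.$$
By comparison, a sample size of order $\mathrm{VC}(\Pi)/\varepsilon^2$ suffices for direct methods (Kitagawa and Tetenov 2018).

**Corollary 3.4.** *There are constants $c,C>0$ such that, for all sufficiently large $n$, all $\alpha\in[0,1]$ and $\log n\le d\le e^{\sqrt n}$,*
$$\frac{c}{(\log n)^{2+\alpha}}\le\mathcal R_n(d,\alpha)\le\frac{C}{\xi\sqrt{\log n}}.$$

The lower bound is Theorem 3.2(a) with $k=\lceil\log n\rceil$. The upper bound is Theorem 3.3(c) applied to the grid of thresholds in Section 2.3.

**Remark 3.3.** Guan et al. (2025) also consider treating the half of the population with the highest predicted effects. The lower bound extends to this task in an enlarged population. Mix an experiment in $\mathcal P(d,\alpha)$, with weight $1/3$, and a single type $x_0$ whose outcomes are zero, with weight $2/3$. The best allocation treats everyone with $\tau>0$ and spends the remaining budget on $x_0$.

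Rank by $S_1-S_0$ and treat the top half, breaking ties at random. Everyone ranked strictly above $x_0$ is treated, and everyone else is treated with probability at most $3/4$. The regret is therefore at least $1/12$ of the regret on $[0,1]^d$ of
$$1\{S_1(x)-S_1(x_0)>S_0(x)-S_0(x_0)\}.$$
This is a two-model rule for the original experiment, because the seed can simulate the mixture by replacing each unit with an $x_0$ unit with probability $2/3$. Hence Theorem 3.2(a) holds for this task with $c_0/12$ in place of $c_0$.

## 4 Conclusion

For uniform covariates and Hölder exponent at most one, we determined the minimax rate of two-model targeting in each fixed dimension $d\ge2$ when the optimal rule is a single threshold. The rate deteriorates with $d$ whatever the base learners, while the first step of the DIPW-Lasso pays only a logarithmic factor. For general classes, the worst-case cost of separate fitting is governed by the dual VC dimension.

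These are worst-case results about rates, and the constants are too small to predict performance on a particular dataset. The lower bounds do not cover causal forests or pairs of models tuned jointly on the outcomes of both arms. We have not determined the exact power of $\log n$ in Corollary 3.4, or whether the exponent $1/(d^*+2)$ in Theorem 3.3(b) can be improved.

## A Appendix

### A.1 Proof of Proposition 2.1

Let $c_j=E[h_j(X)\tau(X)]$. The rules $\pi_j$ and $1-\pi_j$ have values $(E[\tau(X)]\pm c_j)/2$, so the regret is at most $E\max_j|\hat c_j-c_j|$.

Given the data outside a fold $I$, the variables $h_j(X_i)\hat Y_i^*$, $i\in I$, are i.i.d. with mean $c_j$. Symmetrization and the maximal inequality for Rademacher sums give
$$E\max_j\Big|\frac Kn\sum_{i\in I}h_j(X_i)\hat Y_i^*-c_j\Big|\le\frac{2K}n\Big(2\log(2N)\sum_{i\in I}E[(\hat Y_i^*)^2]\Big)^{1/2}.$$
Average over folds and apply Jensen's inequality. ∎

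### A.2 Proof of Proposition 3.1

Let $t(s)=1$ for odd $s$ and $t(s)=0$ for even $s$. Arm $t(s)$ has response $g_s$ in experiment $s$ and response $f_{s+1}$ in experiment $s+1$, with indices taken cyclically. Let $Q_s$ be the normalized minimum of $P^{t(s)}_{g_s}$ and $P^{t(s)}_{f_{s+1}}$. By (2), both laws dominate $Q_s/2$.

Draw outcome vectors $y_s\sim Q_s$ independently. Let $v_s$ be the score at $x$ that arm $t(s)$ computes from $y_s$, and put $y_0=y_M$ and $v_0=v_M$. Give the rule the data $(y_{s-1},y_s)$ in experiment $s$. It is correct at $x$ exactly when
$$v_s>v_{s-1}\quad(s\text{ odd}),\qquad v_s\ge v_{s-1}\quad(s\text{ even}).$$
These inequalities cannot all hold, so their failure probabilities sum to at least one.

The two arms are independent given the design. The true conditional law of the outcomes in experiment $s$ therefore dominates $\frac14Q_{s-1}\otimes Q_s$, which proves the claim. ∎

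### A.3 Proof of Theorem 3.2(a)

Fix a two-model rule, and let $\varepsilon$ be its worst-case regret over the experiments described in the statement. Set
$$m=\big\lceil n^{1/(1+2\alpha+k)}\big\rceil,\quad r=\frac1{8km},\quad A=\frac{r^\alpha}{24},\quad\eta=\frac A{12k},\quad J=2\lceil\sqrt m\,\rceil.$$

**Building blocks.** Divide $[0,1]$ into $m$ equal intervals, and let $c(u)\in\{1,\dots,m\}$ index the interval containing $u$. Let $\rho(u)$ be the distance from $u$ to the nearest multiple of $1/m$, and put $\phi(u)=\min\{1,\rho(u)/r\}$. Define the *core* as
$$\{x:\rho(x_j)\ge2r\text{ for all }j\le k\}.$$
Its volume is $(1-1/(2k))^k\ge1/2$.

For an array $v$ indexed by $\{1,\dots,m\}^l$, with entries in $[-A,A]$, put
$$F[v](y)=v_{c(y_1),\dots,c(y_l)}\,\min_{j\le l}\phi(y_j).$$
For $l=0$, the array is a number and $F[v]$ is that constant. The function $F[v]$ is bounded by $A$. For $l\ge1$ it vanishes on cell boundaries, so it is $(A/r)$-Lipschitz in the supremum norm.

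For $l\ge1$, let $v|b$ be the array obtained by fixing the last index of $v$ at $b$. Then
$$F[v](y)=F[v|b](y)\quad\text{whenever}\quad\frac{b-1}m+r\le y_l\le\frac bm-r.\tag{3}$$
Let $\psi(u)$ equal $-2A$ for $u\le r$, equal $\eta$ for $u\ge2r$, and be linear in between. Define the ramps
$$\psi^-(y)=\psi\Big(y_l-\frac{b-1}m\Big),\qquad\psi^+(y)=\psi\Big(\frac bm-y_l\Big).$$

Let $(G,G')$ be the pair $(F[v],F[v|b])$ in either order, and let $a$ be a constant. A *move* from $a+G$ to $a+3\eta+G'$ consists of the three steps
$$a+G\ \longrightarrow\ a+G+\psi^-\ \longrightarrow\ a+G+\psi^-+\psi^+\ \longrightarrow\ a+3\eta+G'.\tag{4}$$
Each arrow is a pair $(f_s,g_s)$.

**Lemma 1.** *Suppose that $a$ and $a+3\eta$ lie in $[1/2,1/2+A]$. All functions in (4) take values in $[1/4,3/4]$ and satisfy the Hölder condition. The first two increments are monotone functions of $y_l$, and the third is positive everywhere. All three equal $\eta$ at every core point $x$ with $c(x_l)=b$.*

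*Proof.* The functions lie in $[1/2-5A,1/2+3A]$, and $A\le1/24$. Each has oscillation at most $7A$ and Lipschitz constant at most $7A/r$. Its values at $y$ and $y'$ thus differ by at most
$$7A\min\{1,\|y-y'\|_\infty/r\}\le7Ar^{-\alpha}\|y-y'\|_\infty^\alpha\le\|y-y'\|_\infty^\alpha.$$

The first two increments are the ramps. The third is $3\eta+G'-G-\psi^--\psi^+$. On the slab in (3), $G'=G$ and both ramps are at most $\eta$, so this increment is at least $\eta$. Outside the slab, one ramp equals $-2A$, the other is at most $\eta$, and $G'-G\ge-2A$. The increment is then at least $2\eta$.

At a core point with $c(x_l)=b$, both ramps equal $\eta$ and $G'=G$. ∎

**The staircase.** Draw $x$ uniformly from $[0,1]^d$. Draw an array $\omega$ indexed by $\{1,\dots,m\}^k$, with i.i.d. entries uniform on $[-A,A]$. Take $x$, $\omega$, the design and the seed to be independent.

Let $z=(c(x_1),\dots,c(x_k))$ index the cell of $x$, and let $\mathbf 1_z$ be the array with a one at $z$ and zeros elsewhere. Let $\omega^{(l)}$ be $\omega$ with its last $k-l$ indices fixed at $z_{l+1},\dots,z_k$. Thus $\omega^{(0)}=\omega_z$, $\omega^{(k)}=\omega$ and $\omega^{(l-1)}=\omega^{(l)}|z_l$.

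Let $\mathcal E$ be the event that $x$ is in the core, $\omega_z\ge0$, and cell $z$ contains at most $2n/m^k$ sample points. Given $x$, the last two conditions are independent. Each has probability at least $1/2$, the last by Markov's inequality. Hence $P(\mathcal E)\ge1/8$.

On $\mathcal E$, construct the following steps.

1. *Refining.* Start from the constant function $1/2+\omega_z$. For $l=1,\dots,k$, make the move from $F[\omega^{(l-1)}]$ to $F[\omega^{(l)}]$ with $b=z_l$. Since $3k\eta=A/4$, this ends at $1/2+A/4+F[\omega]$.

2. *Lowering one cell.* For $i=0,\dots,J$, put
$$u_i=\frac12+\frac A4+\frac{iA}{2J}+F\Big[\omega-\frac{iA}J\mathbf 1_z\Big].$$
Use the pairs $(u_i,\ u_i+A/(2J))$ for $i=0,\dots,J-1$.

3. *Coarsening.* Put $\tilde\omega=\omega-A\mathbf 1_z$ and start from $u_J$. For $l=k,\dots,1$, make the move from $F[\tilde\omega^{(l)}]$ to $F[\tilde\omega^{(l-1)}]$ with $b=z_l$.

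The last function is $1/2+A+(\omega_z-A)$, which equals the first. There are $6k+J$ steps, an even number, and each raises the value at $x$. Since $\omega_z\ge0$, all arrays have entries in $[-A,A]$. By Lemma 1, every step in phases 1 and 3 defines an experiment of the kind in the statement. The same holds in phase 2, where the effect is constant.

It remains to check the total variation condition in (2). We have $g_s=f_{s+1}$ except after the steps of phase 2. There the two functions differ only on cell $z$, and by at most $A/J$.

Bernoulli laws with parameters $w,w'\in[1/4,3/4]$ have Kullback–Leibler divergence at most $16(w-w')^2/3$. Also $A^2n/m^k\le m/576$ and $J^2\ge4m$. The divergence for either arm is therefore at most
$$\frac{2n}{m^k}\cdot\frac{16}3\cdot\frac{A^2}{J^2}\le\frac1{216},$$
and Pinsker's inequality gives (2). Proposition 3.1 now yields
$$\sum_sE[1_{\mathcal E}\,e_s]\ge\frac1{32}.\tag{5}$$

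**Lemma 2.** *For a step in phase 1 or 3, $E[1_{\mathcal E}e_s]\le m\varepsilon/\eta$. For a step in phase 2, $E[1_{\mathcal E}e_s]\le2J\varepsilon/A$.*

*Proof.* For an experiment $I$ with effect $\tau_I$, let $\bar e(I,x)$ be the unconditional probability of an error at $x$. By (1), each experiment under consideration satisfies
$$\int|\tau_I(x)|\,\bar e(I,x)\,dx\le\varepsilon.\tag{6}$$
The experiment $I_s$ at step $s$ depends only on $(\omega,x)$. Dropping the condition on the number of sample points, and then integrating out the design and the seed, gives
$$E[1_{\mathcal E}e_s]\le E\big[1\{x\in\text{core},\ \omega_z\ge0\}\,\bar e(I_s,x)\big].\tag{7}$$

Consider a step in move $l$ of phase 1. Its experiment is a fixed function $I_s(v,b)$ of $v=\omega^{(l)}$ and $b=z_l$. Given $x$, the array $\omega^{(l)}$ has i.i.d. uniform entries, so it is independent of $x$. The right side of (7) is thus at most
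$$E_v\sum_{b=1}^m\int_{\text{core}\,\cap\,\{c(x_l)=b\}}\bar e\big(I_s(v,b),x\big)\,dx.$$
On each domain of integration the effect has absolute value $\eta$, by Lemma 1. Inequality (6) bounds each integral by $\varepsilon/\eta$.

For the other phases, fix $x$ and $0\le w\le A$. The law of $\omega-w\mathbf 1_z$, restricted to $\{\omega_z\ge0\}$, is dominated by the law of $\omega$. Indeed, entry $z$ has the same constant density on the subinterval $[-w,A-w]$, and the other entries are unchanged.

In (7) we may therefore replace the lowered array by $\omega$ and drop the restriction on $\omega_z$. Phase 3 then follows exactly as phase 1. In phase 2 the experiment becomes independent of $x$, and its effect has constant absolute value $A/(2J)$. Inequality (6) completes the proof. ∎

Combining (5) with Lemma 2, and using $J^2\le16m$,
$$\frac1{32}\le\frac{6km\varepsilon}\eta+\frac{2J^2\varepsilon}A\le\frac{104\,k^2m\,\varepsilon}A.$$
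Finally, $A\ge(km)^{-\alpha}/192$ and $m\le2n^{1/(1+2\alpha+k)}$. Since $32\cdot104\cdot192\cdot4<10^7$, the bound follows. ∎

### A.4 Proof of Theorem 3.2(b)

We prove the version in Remark 3.1. Threshold rules satisfy its condition with $\kappa=1$, and the uniform density has $\bar q=1$.

Let $q$ be the covariate density. Call a dyadic cube *mixed* if $\tau$ takes both positive and negative values on it, and *pure* otherwise. A pure cube is *maximal* if no larger pure dyadic cube contains it.

Mixed cubes at level $l$ have total volume at most $\kappa2^{-l}$. For $l\ge1$, a maximal pure cube has a mixed parent. Maximal pure cubes at level $l$ therefore have total volume at most $2\kappa2^{-l}$, and this also holds for $l=0$.

Let $C$ be a pure cube at level $l$. Suppose that $\tau\ge0$ on $C$; the other case is symmetric. On $C$, the difference $D=\bar Y_{1,l}-\bar Y_{0,l}$ satisfies
$$E[D]=a:=\frac1{|C|}\int_C|\tau|q,\qquad\mathrm{Var}(D)\le\sigma_l^2:=\frac{2\bar q\,2^{ld}}{\xi n}.$$
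Call $C$ *misleading* if $Z_{1,l}<Z_{0,l}$ on $C$, and *tied* if $Z_{1,l}=Z_{0,l}$.

Given the data, $C$ is misleading with probability at most $D_-/\delta_l$, where $D_-=\max\{-D,0\}$. Since $aD_-\le(D-a)^2/4$,
$$a\,P(C\text{ misleading})\le\frac{\sigma_l^2}{4\delta_l}.\tag{8}$$
A tie implies $|D|<\delta_l$, and hence $a\le\delta_l+|D-a|$. Thus
$$a\,P(C\text{ tied})\le\delta_l+\sigma_l.\tag{9}$$

Suppose that the rule errs at a point $x$ with $\tau(x)\ne0$. Then at least one of the following holds:

- $C_L(x)$ is mixed;
- some pure cube $C_l(x)$ with $l\le L$ is misleading;
- the maximal pure cube containing $x$ has level at most $L$ and is tied.

Otherwise, the finest level without a tie would belong to a pure cube and would give the correct decision.

On a mixed cube at level $L$, the Hölder condition gives $|\tau|\le2\cdot2^{-L\alpha}$. The events of being misleading or tied do not vary within a cube. Integrating against $|\tau|q$ and using (8) and (9) bounds (1) by
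$$2\kappa\bar q\,2^{-L(1+\alpha)}+\sum_{l=0}^L\left\{\frac{\sigma_l^2}{4\delta_l}+2\kappa2^{-l}(\delta_l+\sigma_l)\right\}.$$

Write $\epsilon_n=n^{-(1+\alpha)/(1+2\alpha+d)}$. The first term is at most $8\kappa\bar q\epsilon_n\le4\kappa\bar q\epsilon_n/\xi$. The $l$th summand is at most $9(\kappa\bar q/\xi)\,2^{l(d-1)/2}/\sqrt n$. For $d\ge2$,
$$\sum_{l=0}^L\frac{2^{l(d-1)/2}}{\sqrt n}\le\frac{4\cdot2^{L(d-1)/2}}{\sqrt n}\le4\epsilon_n.$$
The total is at most $40\kappa\bar q\epsilon_n/\xi$. ∎

### A.5 Proof of Theorem 3.3

**Part (a).** Choose $\pi_1,\dots,\pi_k\in\Pi$ and $2^k$ points on which they take all possible patterns. Let $X$ be uniform on these points. Repeat Section A.3 with the following changes:

- Take $m=2$ and $A=1/24$, with $\eta$ and $J$ given by the same formulas.
- Replace $c(y_j)$ by $1+\pi_j(y)$, take $\phi\equiv1$, and let the core be the whole space.
- Replace both ramps by the function equal to $\eta$ where $1+\pi_l(y)=b$ and to $-2A$ elsewhere.

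Identity (3) now holds on $\{1+\pi_l=b\}$. All increments in (4) equal $\eta$ there, and the third is positive everywhere. All functions remain in $[1/4,3/4]$. In each experiment, one of $0$, $1$, $\pi_l$ and $1-\pi_l$ is optimal.

The inequality $A^2n/m^k\le m/576$ holds because $n\le2^k$. Therefore (5) and Lemma 2 hold unchanged, with $x$ drawn from the new covariate distribution. They give $\varepsilon\ge A/(32\cdot104\,k^2m)\ge c_0/k^2$.

**Part (b).** We use the packing theorem of Haussler (1995). For any probability measure $\nu$ and $0<\epsilon\le1$, a family of measurable sets with VC dimension $D$ has an $\epsilon$-cover in $L^1(\nu)$ consisting of at most $e(D+1)(2e/\epsilon)^D$ of its own members.

Take $\epsilon=4e\,n^{-1/(d^*+2)}$. If $\epsilon>1$, the claim is trivial because regret is at most one. Otherwise the covering bound with $D=d^*$ is at most $m:=e\,n^{d^*/(d^*+2)}$.

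Put $X_0=x$ and consider the following finite zero-sum game. One player chooses a map $\rho$ from $\{0,\dots,n\}$ to itself with at most $m$ distinct values. The other chooses the restriction of some $\pi\in\Pi$ to $X_0,\dots,X_n$. The first player pays
$$\frac1{n+1}\sum_{i=0}^n1\{\pi(X_i)\ne\pi(X_{\rho(i)})\}.\tag{10}$$
The sets $\{\pi:\pi(X_i)=1\}$, $0\le i\le n$, form a family of VC dimension at most $d^*$. For any mixed strategy $\nu$ of the second player, Haussler's theorem gives a map with expected payment at most $\epsilon$. By von Neumann's minimax theorem, some random map has expected payment at most $\epsilon$ against every $\pi$.

Select its law as a function of the finite set of patterns, which is measurable because $\Pi$ is countable. Apply the selection after a uniformly random relabeling of the $n+1$ indices, so that the construction is symmetric in them. All this uses only $x$, the covariates and the seed.

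The level sets of $\rho$ divide the indices into at most $m$ groups. Let $G(i)$ be the group of $i$, let $U$ be uniform on $[-1,1]$, and put
$$D_i=1\Big\{\sum_{j\in G(i)\setminus\{i\}}Y_jW_j+U\sqrt{|G(i)|}>0\Big\}.$$
Our rule is $\hat\pi(x)=D_0$. The sum splits by arm, so this is a two-model rule. For the analysis, let unit $0$ be a new draw with its own assignment and outcome. By exchangeability,
$$E[V(\hat\pi)]=\frac1{n+1}\sum_{i=0}^nE[\tau(X_i)D_i].$$

Condition on the covariates and $\rho$. For a group $G$ of size $b$, put
$$\theta_G=\sum_{i\in G}\tau(X_i),\qquad\hat\theta_G=\sum_{i\in G}Y_iW_i,\qquad D_G=1\{\hat\theta_G+U\sqrt b>0\}.$$
For $i\in G$,
$$P(D_i\ne D_G)\le\frac{E|Y_iW_i|}{2\sqrt b}\le\frac1{\sqrt b}.$$
Moreover, $(\theta_G)_+-\theta_GD_G\le|\hat\theta_G-\theta_G|+\sqrt b$, and $E|\hat\theta_G-\theta_G|\le\sqrt{2b/\xi}$. Hence
$$\sum_{i\in G}\tau(X_i)E[D_i]\ge(\theta_G)_+-\big(2+\sqrt{2/\xi}\big)\sqrt b.$$

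For any $\pi\in\Pi$, the decision $\pi(X_{\rho(i)})$ is constant within groups, so
$$\sum_G(\theta_G)_+\ge\sum_i\tau(X_i)\pi(X_{\rho(i)}).$$
By the bound on (10), the right side has expectation at least $(n+1)(V(\pi)-\epsilon)$. Also $\sum_G\sqrt{|G|}\le\sqrt{m(n+1)}$. The regret is therefore at most
$$\epsilon+\big(2+\sqrt{2/\xi}\big)\sqrt{m/n}\le13\,\xi^{-1/2}n^{-1/(d^*+2)}.$$

**Part (c).** Norms and inner products are those of $L^2(P_X)$, and $[\,\cdot\,]$ denotes truncation to $[0,1]$. Put $a=L^{-1/2}$ and $\mathcal C_0=\{0\}$. Let $\mathcal C_{l+1}$ consist of the functions
$$[f+aH]\quad\text{and}\quad[g-aH],\qquad H=\pi-1\{f>g\},$$
for $f,g\in\mathcal C_l$ and $\pi\in\Pi$. Then $|\mathcal C_{l+1}|\le2N|\mathcal C_l|^2$, so $2N|\mathcal C_l|\le(2N)^{2^l}$.

Use the seed to draw $l$ uniformly from $\{0,\dots,L-1\}$. Let $S_t$ minimize
$$\sum_{i:\,T_i=t}\frac{(Y_i-f(X_i))^2}{P(T_i=t\mid X_i)}$$
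over $f\in\mathcal C_l$. Put $r_{t,l}=\min_{f\in\mathcal C_l}\|\mu_t-f\|^2$. The weighted losses lie in $[0,1/\xi]$. For each $l<L$, Hoeffding's maximal inequality and the choice of $L$ give
$$E\|\mu_t-S_t\|^2-r_{t,l}\le\frac1\xi\sqrt{\frac{2\log(2|\mathcal C_l|)}n}\le\frac{2^{-L/2}}\xi\le\frac2{\xi L}.\tag{11}$$

Fix $\pi\in\Pi$ and set $H=\pi-1\{S_1>S_0\}$. Truncation cannot increase the distance to $\mu_t$, and $|H|\le1$. Therefore
$$r_{1,l+1}\le\|\mu_1-S_1\|^2-2a\langle\mu_1-S_1,H\rangle+a^2,$$
$$r_{0,l+1}\le\|\mu_0-S_0\|^2+2a\langle\mu_0-S_0,H\rangle+a^2.$$
Since $(S_1-S_0)H\le0$ pointwise, adding these inequalities gives
$$2a\{V(\pi)-V(\hat\pi)\}=2a\langle\tau,H\rangle\le2a^2+\sum_{t=0}^1\big(\|\mu_t-S_t\|^2-r_{t,l+1}\big).$$
Take expectations, apply (11), and average over $l$. For each arm, the differences $r_{t,l}-r_{t,l+1}$ telescope to at most one. We conclude that
$$V(\pi)-E[V(\hat\pi)]\le a+\frac{1+2/\xi}{aL}\le\frac3{\xi\sqrt L}.\qquad∎$$
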